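\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Top}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{The lifetime cost of a fixed transaction fee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the order of the expected logarithmic wealth lost over a horizon $T$ when a fixed fee $C$ per transaction is added to proportional costs. The market consists of cash and of risky assets with bounded log-returns, which are driven by a uniformly ergodic factor and can all fall at once. In the main case the largest growth rate of a risky asset is zero, and the risky assets attaining it have a nonsingular asymptotic covariance matrix. This matrix defines a cone exponent $p$. For initial cash in $(nC,(n+1)C]$, $n\ge1$, the loss is of order $T^{(1-p/2)^n}$ if $p<2$, of the order of the $n$-fold logarithm of $T$ if $p=2$, and bounded if $p>2$. The same threshold decides whether optimal strategies become growth-optimal as the horizon grows or the discount vanishes. For $p\le2$ they do not. In the limit they keep all but a fixed multiple of $C$ in cash at every date, although the optimal growth rate is positive and attained. In a symmetric currency market the transition occurs between four and five currencies.
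\end{abstract}

\noindent\textbf{Keywords:} fixed transaction costs, logarithmic utility, volatility pumping, random walks in cones, restart strategy, vanishing discount

\section{Introduction}

A fee which does not depend on the size of a transaction is negligible for a rich investor. Since a well managed portfolio grows exponentially, one expects such a fee to do only a finite amount of harm over a lifetime. Palczewski and Stettner \cite{PS} proved this for a discrete-time market with Markovian economic factors (see also \cite{PS0}). They showed that the discounted value functions with and without the fee differ by at most $K_1+K_2\max(K_3,-\ln x)$, where $x$ is the initial wealth and the constants do not depend on the discount factor. With this bound they let the discount vanish, following Sch\"al \cite{Schal}, and obtained a growth-optimal strategy.

The bound rests on their assumption (A6), by which the mean logarithm of the \emph{worst} one-period return among the assets exceeds a bound on the cost of rebalancing. No market containing cash has this property. In particular, the assumption excludes the standard examples of volatility pumping \cite{DES,Luen}, where no single asset grows and all growth has to be earned by trading. The simplest of them, often called Shannon's demon, consists of cash and a stock that doubles or halves with equal probabilities. Other work on transaction costs has a different scope. The papers \cite{AMS,ARS} treat fixed fees in consumption problems with a given discount rate. In \cite{CIL,MP} the fee is a fraction of wealth, and in \cite{JS,PiS} the costs are proportional, so that the level of wealth plays no role.

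We ask how large the lifetime cost of the fee is in a market with cash, and what becomes of optimal strategies when this cost is infinite. Let $X(t)$ be the wealth at time $t$. We study the loss
\[
D_T=\sup_{\text{without the fee}}\E\ln X(T)\;-\sup_{\text{with the fee }C}\E\ln X(T),
\]
together with its discounted version with discount factor $1-1/T$. Proportional costs are paid in both problems. We assume that log-returns are bounded, that the factor process is uniformly ergodic and that all risky prices can fall simultaneously. If some asset has a positive growth rate and the initial cash exceeds $C$, then $D_T$ is bounded. Our main concern is the case in which the best risky assets have growth rate zero and a nonsingular asymptotic covariance matrix. The probability that no risky price rises above its initial level for $t$ periods is then of order $t^{-p/2}$, where $p$ is determined by that matrix.

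Theorem \ref{thm:main} shows that for initial cash $x$ with $nC<x\le(n+1)C$, $n\ge1$, the loss is bounded if $p>2$, and that otherwise
\begin{equation}\label{eq:intro}
D_T\asymp T^{(1-p/2)^n}\quad(p<2),\qquad\qquad
D_T\asymp\underbrace{\ln\cdots\ln}_{n}T\quad(p=2).
\end{equation}
Here $\asymp$ means that the ratio of the two sides stays between positive constants as $T\to\infty$. The exponent is thus a step function of wealth. For Shannon's demon the loss is of order $T^{1/2},T^{1/4},T^{1/8},\dots$, and each further fee that the investor can afford takes another square root. The estimates are uniform in $n$. For $p<2$ they show that the capital needed to keep the loss bounded is asymptotic to $C\ln\ln T/|\ln(1-p/2)|$.

Theorem \ref{thm:limit} describes the optimal strategies. If $p>2$, they earn the optimal growth rate from the start, up to a bounded error. If $p\le2$, then in the limit $T\to\infty$ they never let the liquidation value of the portfolio drop by more than two fees. The amount held in risky assets is therefore bounded by a multiple of $C$ which does not depend on wealth, and wealth grows at most linearly. So the vanishing discount limit is not growth-optimal, however small the fee is, although a growth-optimal strategy exists. For a symmetric market of currencies the inequality $p>2$ is equivalent to finiteness of the mean capture time in the Brownian pursuit problem of Bramson and Griffeath \cite{BG}. By its solution \cite{LS,RT}, five currencies make the lifetime cost finite and four do not. We know of no earlier results of the form \eqref{eq:intro}, or of this dichotomy, in portfolio selection.

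The proofs view each fee as the right to restart a random walk once. Restarting after a fixed waiting time is an idea of Luby, Sinclair and Zuckerman \cite{LSZ}. Iterated logarithms and doubly exponential rates are also known, for different reasons, in learning with a limited number of changes of action \cite{CSW,PRCS}. Exit times from cones were studied by DeBlassie \cite{DB} for Brownian motion, and by Varopoulos \cite{Var} and Denisov and Wachtel \cite{DW} for random walks. Markov-modulated walks on a half-line are treated in \cite{GLL}, and Markov chains with constant conditional covariance in sufficiently regular cones in \cite{DZ}. We need two-sided bounds in an orthant for a covariance that depends on the factor. We prove them directly, borrowing from \cite{DW,DZ} the use of the Brownian harmonic function as a test function.

Section \ref{sec:prelim} sets up the model. Section \ref{sec:price} contains the assumptions and the estimate for the price process. The loss is estimated in Section \ref{sec:est}, and limits of optimal strategies are studied in Section \ref{sec:limit}. Section \ref{sec:ext} treats minimum commissions, small initial wealth and declining markets. Three technical lemmas are proved in the Appendix.

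\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{PS} with one asset singled out as cash. The factor process $Z(t)$ is a Markov chain on a Polish space $E$ with transition operator $P$. The variables $\xi(t)$ are i.i.d.\ and independent of $Z$. Risky asset $i=1,\dots,d$ has gross return $\zeta^i(t)=\zeta^i(Z(t),\xi(t))>0$ between times $t-1$ and $t$, where the function $\zeta^i$ is Borel. Asset $0$ is cash, so that $\zeta^0=1$. Put
\[
Y^i(t)=\sum_{s=1}^t\ln\zeta^i(s),\qquad i=1,\dots,d.
\]
The filtration $(\F_t)$ is generated by $Z$ and $\zeta$. We write $\Pb^z$ and $\E^z$ when $Z(0)=z$.

A portfolio is a nonzero vector $h\in[0,\infty)^{d+1}$ of amounts of money held in the assets. Its wealth is $|h|=\sum_i h^i$. A transaction changes $h$ into a portfolio $h'$ which satisfies the self-financing condition
\begin{equation}\label{eq:sf}
|h|-|h'|=C+c(h,h'),\qquad
c(h,h')=\sum_{i=1}^d\Big(c_i^+(h'^i-h^i)^++c_i^-(h'^i-h^i)^-\Big).
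\end{equation}
Here $C>0$, $c_i^\pm\ge0$ and $\bar c=\max_i\max(c_i^+,c_i^-)<1$. A strategy $\Pi$ starting from $h$ is an adapted sequence of portfolios $H(t)$, $t\ge0$. Each $H(t)$ either equals $H_-(t)$ or results from it by one transaction, where
\[
H_-(0)=h,\qquad H_-^i(t+1)=H^i(t)\zeta^i(t+1).
\]
The wealth is $X(t)=|H_-(t)|$, and the proportions $\pi_-(t)=H_-(t)/X(t)$ lie in the unit simplex $\Sx$. For $\pi\in\Sx$ let $\pi\diamond\zeta=(\pi^i\zeta^i)_i/(\pi\cdot\zeta)$. The portfolio consisting of an amount $x$ of cash is denoted by $x$.

The liquidation value of a portfolio, before the fee, is
\[
L(h)=h^0+\sum_{i=1}^d(1-c_i^-)h^i\in\big[(1-\bar c)|h|,\,|h|\big].
\]
We write $L(t)=L(H_-(t))$. By \eqref{eq:sf}, every transaction satisfies
\begin{equation}\label{eq:L}
0<L(h')=L(h)-C-\sum_{i=1}^d(c_i^++c_i^-)(h'^i-h^i)^+\le L(h)-C.
\end{equation}

Finite horizon and discounted functionals will be handled together. For $T\ge2$ let $N$ be a horizon with mean $T$, independent of the market. Either $N=T$, in which case $T$ is an integer, or $\Pb(N=t)=(1-\beta)\beta^{t-1}$ for $t\ge1$, with $\beta=1-1/T$. Define
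\[
J_T(\Pi)=\sum_{t\ge1}\Pb(N=t)\,\E^z\ln X(t),\qquad V_T(h,z)=\sup_\Pi J_T(\Pi).
\]
In the second case
\[
J_T(\Pi)=\ln|h|+\E^z\sum_{t\ge0}\beta^t\ln\frac{X(t+1)}{X(t)},
\]
which up to the first term is the discounted functional of \cite{PS}. The estimates use only that $\E N=T$ and $\Pb(N\ge T)\ge1/4$. Let $\tilde V_T$ be the value function for $C=0$. The loss caused by the fee is
\[
D_T(h,z)=\tilde V_T(h,z)-V_T(h,z).
\]
It is nonnegative, because unpaid fees can be kept in cash.

\section{Assumptions and persistence of the price process}\label{sec:price}

Our first three assumptions are the following.
\begin{description}
\item[(B1)] $\kappa=\sup_{z,z',B}\big(P^{n_0}(z,B)-P^{n_0}(z',B)\big)<1$ for some $n_0\ge1$.
\item[(B2)] $|\ln\zeta^i|\le b$ for some constant $b$ and all $i$.
\item[(B3)] There is $\delta\in(0,1)$ such that $\Pb^z\{\zeta^i(1)\le1-\delta\text{ for }i=1,\dots,d\}\ge\delta$ for all $z$.
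\end{description}
By (B1) the chain has a unique invariant law $\vartheta$, and $P^t(z,\cdot)\to\vartheta$ in total variation at a geometric rate, uniformly in $z$. For bounded Borel $\psi$ the series $\chi_\psi=\sum_{t\ge0}(P^t\psi-\vartheta\psi)$ therefore defines a bounded solution of $\chi_\psi-P\chi_\psi=\psi-\vartheta\psi$. Take $\psi(z)=\E^zY(1)$. Then $\mu=\vartheta\psi$ is the vector of growth rates of the risky assets, and
\[
M(t)=Y(t)-t\mu+\chi_\psi(Z(t))-\chi_\psi(Z(0))
\]
is a martingale. With $\|\cdot\|$ denoting the maximum norm, there is $b_1\ge1$ such that
\begin{equation}\label{eq:b1}
\|M(t+1)-M(t)\|\le b_1,\qquad\|Y(t)-t\mu-M(t)\|\le b_1.
\end{equation}
Let $I=\{i\ge1:\mu_i=0\}$, $k=|I|$ and $M^I=(M^i)_{i\in I}$. Put
\[
\Gamma(z)=\E^z\big[M^I(1)M^I(1)^\top\big],\qquad\Sigma=\vartheta\Gamma,\qquad\Lambda=\chi_\Gamma.
\]
Then
\begin{equation}\label{eq:quad}
M^I(t)M^I(t)^\top+\Lambda(Z(t))-t\Sigma\quad\text{is a martingale},
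\end{equation}
so $\Sigma$ is the asymptotic covariance matrix of the log-prices of the assets in $I$. The last assumption is:
\begin{description}
\item[(B4)] Either $\max_{i\ge1}\mu_i>0$, or $\max_{i\ge1}\mu_i=0$ and $\Sigma$ is nonsingular.
\end{description}
Assumptions (B1)--(B4) are in force unless stated otherwise. The letter $K$ denotes positive constants which may change from line to line. Unless indicated, they depend only on the market and the costs.

If $\max_i\mu_i>0$, we set $p=\infty$. Otherwise let $Q=(0,\infty)^I$. For $k=1$ we set $p=1$. For $k\ge2$ we take the number $p>0$ for which $p(p+k-2)$ is the first Dirichlet eigenvalue of the spherical Laplacian on the intersection of the cone $\Sigma^{-1/2}Q$ with the unit sphere. Separation of variables gives a continuous function $u$ on $\mathbb R^I$ which is homogeneous of degree $p$, positive on $Q$, zero outside $Q$, and satisfies
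\begin{equation}\label{eq:harm}
\sum_{i,j\in I}\Sigma_{ij}\partial_i\partial_ju=0\quad\text{in }Q.
\end{equation}
We normalize it by $u(\one)=1$, where $\one=(1,\dots,1)$.

For $r\ge1$ define
\[
\varphi(r)=\begin{cases}r^{1-p/2},&p<2,\\ \max(1,\ln r),&p=2,\\ 1,&p>2,\end{cases}
\qquad\varphi_0(r)=r,\qquad\varphi_{n+1}=\varphi\circ\varphi_n.
\]
Each $\varphi_n$ is nondecreasing and at least $1$, and $\varphi_n(r)/r$ is nonincreasing. Moreover,
\begin{equation}\label{eq:phi}
\varphi(sr)\le2\varphi(s)\varphi(r)\quad(s,r\ge1),\qquad\lim_{r\to\infty}\varphi(r)/r=0.
\end{equation}

The time for which an investor has to wait for a rise in prices is
\[
\tau_\ell=\inf\Big\{t\ge1:\max_{1\le i\le d}Y^i(t)>\ell\Big\},\qquad\ell\ge0.
\]

\begin{theorem}\label{thm:pers}
\begin{itemize}
\item[i)] If $p<\infty$, then for all $z\in E$, $\ell\ge0$ and integers $t\ge1$,
\[
K^{-1}\min\big\{1,(1+\ell)^pt^{-p/2}\big\}\le\Pb^z(\tau_\ell>t)\le K(1+\ell)^pt^{-p/2}.
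\]
\item[ii)] For every $p\le\infty$ and all $z\in E$, $\ell\ge0$ and $r\ge1$,
\[
K^{-1}\varphi(r)\le\E^z[\tau_\ell\wedge r]\le K_\ell\,\varphi(r),
\]
where $K_\ell$ depends also on $\ell$.
\end{itemize}
\end{theorem}

The main part of the work concerns the martingale $M^I$. It is contained in the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:cone}
Let $p<\infty$ and $\theta_\ell=\inf\{t\ge0:\ell\one-M^I(t)\notin Q\}$. There is $\ell_0\ge1$ such that for all $\ell\ge\ell_0$, $z\in E$ and $t\ge1$,
\[
K^{-1}\min\big\{1,\ell^pt^{-p/2}\big\}\le\Pb^z(\theta_\ell>t)\le K\ell^pt^{-p/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:pers}]
Let $p<\infty$, and define $\tau^I_\ell\ge\tau_\ell$ like $\tau_\ell$, with the maximum taken over $I$ only. By \eqref{eq:b1} we have $\tau^I_\ell\le\theta_{\ell+b_1+\ell_0}$ for all $\ell\ge0$, and $\tau^I_\ell\ge\theta_{\ell-b_1}$ for $\ell>b_1$. Hence the upper bound in i) holds for $\tau_\ell^I$ and for $\tau_\ell$, and the lower bound holds for $\tau^I_\ell$ when $\ell$ is large.

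The risky assets outside $I$ have negative growth rates. By Azuma's inequality the event $F_s=\{Y^i(s)>\ell\text{ for some }i\notin I\}$ has probability at most $Ke^{-(\ell+s)/K}$. Since $Y^i(s)\ge-bs$, the Markov property gives, for $1\le s\le t$,
\begin{align*}
\Pb^z\big(F_s\cap\{\tau^I_\ell>t\}\big)
&\le\Pb^z(F_s)\sup_{z'}\Pb^{z'}(\tau^I_{\ell+bs}>t-s)\\
&\le Ke^{-(\ell+s)/K}(1+\ell+bs)^pt^{-p/2}.
\end{align*}
For $s\le t/2$ the last step uses the upper bound just proved. For $s>t/2$ it holds because $(1+\ell+bs)^pt^{-p/2}$ is bounded away from zero. The sum over $s$ is at most $Ke^{-\ell/K}(1+\ell)^pt^{-p/2}$. For a sufficiently large $\ell_1$, all $\ell\ge\ell_1$ and all $t\ge\ell^2$, this is less than half of $\Pb^z(\tau^I_\ell>t)$. The lower bound in i) follows for such $\ell$ and $t$, and then for $t<\ell^2$ by monotonicity in $t$.

Next choose $m$ with $(1-\delta)^m\le e^{-\ell_1}$. By (B3), with probability at least $\delta^m$ every risky price loses at least the fraction $\delta$ in each of the first $m$ periods. Therefore
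\[
\Pb^z(\tau_0>t)\ge\delta^m\inf_{z'}\Pb^{z'}(\tau_{\ell_1}>t),
\]
which gives the lower bound for $0\le\ell<\ell_1$.

For $p<\infty$, statement ii) follows from i) by summation. For $p=\infty$ it follows from $\tau_\ell\ge1$ and from Azuma's inequality for an asset with $\mu_i>0$.
\end{proof}

We add some comments on the assumptions and on the value of $p$.

(1) Condition (B1) is assumption (A3) of \cite{PS}. We need no continuity in $z$ and no large deviations condition. Condition (B3) enters only through the lower bounds in Theorem \ref{thm:pers} and through \eqref{eq:risky} below.

(2) Shannon's demon has $d=k=1$, $\delta=1/2$ and $p=1$.

(3) If $k=2$ and $\varrho$ is the correlation coefficient of $\Sigma$, the cone is a wedge of angle $\arccos(-\varrho)$, so $p=\pi/\arccos(-\varrho)$. The cases $p<2$, $p=2$ and $p>2$ correspond to $\varrho>0$, $\varrho=0$ and $\varrho<0$. If $\Sigma$ is diagonal, then $u(y)=\prod_iy^i$ and $p=k$.

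(4) Consider $d+1$ currencies with values $e^{U^0(t)},\dots,e^{U^d(t)}$, where the $U^i$ are independent copies of a random walk with bounded, nonconstant steps. Wealth and fees are expressed in currency $0$, so that $Y^i=U^i-U^0$. Symmetry forces $\mu=0$, all correlations equal $1/2$, and (B1)--(B4) hold. The cone is that of $d$ independent Brownian motions pursuing another one on the line. By \cite{DB} the mean capture time is finite exactly when $p>2$. By \cite[Theorem 1]{RT}, which completes \cite{BG,LS}, this happens exactly when $d\ge4$. We have $p=1$ for $d=1$ and $p=3/2$ for $d=2$. For $d=3$ we have $p<2$, and numerically $p\approx1.83$ \cite{RT}.

\section{Value functions and estimates}\label{sec:est}

\subsection{Technical estimates}

The two lemmas below are versions of results in \cite{PS}. Since our assumptions are different, we prove them in the Appendix.

\begin{lemma}\label{lem:cost}
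There are constants $\eta\ge0$ and $x_0>0$, and a continuous function $g:\Sx\times\Sx\to[-\eta,0]$ with $g(\pi,\pi)=0$, which have the following properties. Consider a transaction from the portfolio $x\pi$ to a portfolio with proportions $\pi'$.
\begin{itemize}
\item[i)] Without the fee, it is always possible and the increment of log-wealth equals $g(\pi,\pi')$.
\item[ii)] With the fee, the increment is at most $g(\pi,\pi')$. If $x\ge x_0$, the transaction is possible and the increment is at least $g(\pi,\pi')-x_0/x$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:bell}
There are a constant $\lambda>0$, a bounded Borel function $w$ on $\Sx\times E$ and a Borel map $f:\Sx\times E\to\Sx$ such that, with $\pi'=f(\pi,z)$,
\begin{equation}\label{eq:bell}
w(\pi,z)+\lambda\le g(\pi,\pi')+\E^z\big[\ln\big(\pi'\cdot\zeta(1)\big)+w\big(\pi'\diamond\zeta(1),Z(1)\big)\big].
\end{equation}
Moreover, for every strategy, with or without the fee, and every stopping time $\rho\le t$,
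\begin{equation}\label{eq:stop}
\E^z[\ln X(t)\mid\F_\rho]\le\ln X(\rho)+\lambda(t-\rho)+K.
\end{equation}
\end{lemma}

Iterating \eqref{eq:bell}, and using \eqref{eq:stop} with $\rho=0$, we get
\begin{equation}\label{eq:Vtilde}
\big|\tilde V_T(h,z)-\ln|h|-\lambda T\big|\le K.
\end{equation}
Thus $\lambda$ is the optimal growth rate under proportional costs.

\subsection{The order of $\tilde V_T-V_T$}

\begin{theorem}\label{thm:main}
Assume {\rm(B1)--(B4)}. The following bounds hold for all $z\in E$ and $T\ge2$, with constants independent of $n$, $x$, $z$ and $T$.
\begin{itemize}
\item[i)] If $n\ge0$ and $0<x\le(n+1)C$, then
\[
D_T(x,z)\ge K^{-1}\varphi_n(T)-K.
\]
\item[ii)] For every $a>0$ there is $K_a$ such that, if $n\ge1$ and $x\ge(1+a)nC$, then
\[
D_T(x,z)\le K_a\,\varphi_n(T).
\]
\end{itemize}
\end{theorem}

For $p\le2$ let $\nu(T)=\min\{n:\varphi_n(T)\le e\}$. If $p<2$, then
\[
\nu(T)=\frac{\ln\ln T}{|\ln(1-p/2)|}+O(1).
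\]
If $p=2$, then $\nu(T)$ is the number of logarithms needed to bring $T$ down to $e$.

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[i)] For $x>C$ we have $\sup_TD_T(x,z)<\infty$ if and only if $p>2$.
\item[ii)] If $p\le2$, $n\ge1$ and $nC<x\le(n+1)C$, then $D_T(x,z)\asymp\varphi_n(T)$.
\item[iii)] Let $p\le2$ and let the initial cash $x_T$ depend on $T$. As $T\to\infty$, the loss $D_T(x_T,z)$ stays bounded if $\liminf x_T/\nu(T)>C$, and it tends to infinity if $\limsup x_T/\nu(T)<C$.
\end{itemize}
\end{corollary}

\begin{proof}
Statements i) and ii) are immediate, since $\varphi_n(T)\to\infty$ for every $n$ when $p\le2$. The first half of iii) is Theorem \ref{thm:main} ii) with $n=\nu(T)$. For the second half take $n=\lfloor x_T/C\rfloor$ in Theorem \ref{thm:main} i). For large $T$ we have $\nu(\varphi_n(T))=\nu(T)-n$, which tends to infinity. As $\nu$ is finite and nondecreasing, $\varphi_n(T)\to\infty$.
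\end{proof}

The two parts of Theorem \ref{thm:main} are proved in the next two subsections. Each is obtained in a stronger form, which will be needed in Section \ref{sec:limit}.

\subsection{The lower bound}

\begin{proposition}\label{prop:low}
Suppose that $n\ge1$ and $L(h)\le nC$, or that $n\ge0$ and $h$ consists of cash $x\le(n+1)C$. Then every strategy starting from $h$ satisfies
\[
\E^z\ln X(t)\le\ln|h|+\lambda t-K^{-1}\varphi_n(t)+K,\qquad t\ge1.
\]
\end{proposition}

\begin{proof}
Fix $t$. For a strategy starting from $h$ let
\[
\rho=\inf\{s\ge1:L(s)>L(h)\}
\]
be the first time at which it shows a profit. For $n\ge1$ let $\alpha_n$ be the infimum of $\E^z[\rho\wedge t]$ over all $z$, all $h$ with $L(h)\le nC$ and all strategies. Put $\alpha_0=t$. Then $1\le\alpha_n\le t$.

Let $L(h)\le nC$ and let $\sigma$ be the time of the first transaction. We have $L(s)\le L(h)$ whenever $s\le\sigma$ and $s<\tau_0$. Hence $\rho\ge\tau_0$ on $\{\tau_0\le\sigma\}$. On $\{\sigma<\tau_0\}$, inequality \eqref{eq:L} gives
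\[
0<L(H(\sigma))\le L(h)-C\le(n-1)C.
\]
In particular, this event is empty if $n=1$. On it the continuation after time $\sigma$ is a strategy starting from $H(\sigma)$, and the time $\rho'$ of its first profit satisfies $\rho\ge\sigma+\rho'$. The strong Markov property and Theorem \ref{thm:pers} ii) yield
\[
\E^z[\rho\wedge t]\ge\E^z\big[(\tau_0\wedge t)1_{\tau_0\le\sigma}+\alpha_{n-1}1_{\sigma<\tau_0}\big]
\ge\E^z[\tau_0\wedge\alpha_{n-1}]\ge K_0^{-1}\varphi(\alpha_{n-1}),
\]
with $K_0$ independent of $n$ and $t$. Thus $\varphi(\alpha_{n-1})\le K_0\alpha_n$.

By \eqref{eq:phi} there is $A\ge1$ with $2K_0\varphi(A)\le A$. Then $\varphi_n(t)\le A\alpha_n$ for all $n$. Indeed, this is true for $n=0$, and by induction
\[
\varphi_n(t)\le\varphi(A\alpha_{n-1})\le2\varphi(A)\varphi(\alpha_{n-1})\le2K_0\varphi(A)\alpha_n\le A\alpha_n.
\]

If $h$ consists of cash $x\le(n+1)C$, the liquidation value is constant until the first transaction and at most $nC$ right after it. For $n=0$ no transaction is possible. So $\E^z[\rho\wedge t]\ge\alpha_n$ in this case too.

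Finally, the liquidation value at time $(\rho\wedge t)-1$ is at most $|h|$, whence $X(\rho\wedge t)\le e^b|h|/(1-\bar c)$. Applying \eqref{eq:stop} at $\rho\wedge t$ we obtain $\E^z\ln X(t)\le\ln|h|+\lambda t-\lambda\alpha_n+K$.
\end{proof}

Averaging over $N$, and using \eqref{eq:Vtilde} and $\Pb(N\ge T)\ge1/4$, we obtain Theorem \ref{thm:main} i).

\subsection{Restart strategies and the upper bound}

Fix $a>0$. In this subsection constants may depend on $a$. The initial cash will be divided among several accounts, which are used one after another. We first describe a single account, and we let $X$, $L$ and $\pi_-$ refer to it. Its two wealth thresholds are modelled on the strategy in \cite[Section 4.3]{PS}.

Put $\eps=aC/(2d+1)$. A \emph{reset} is a transaction after which the account holds the amount $\eps$ in every risky asset. If $L(h)\ge(1+a)C$, a reset from $h$ is possible, and it leaves an amount of cash not smaller than
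\begin{equation}\label{eq:reset}
L(h)-C-2d\eps\ge\frac{\eps L(h)}{(1+a)C}\ge\frac{|h|}K.
\end{equation}
Let $x_1<x_2$ be levels to be chosen below. The account is opened with cash $y\ge(1+a)C$ and alternates between two kinds of spells, beginning with the first kind.
\begin{itemize}
\item A \emph{waiting spell} starts with a reset and contains no other transaction. It ends at the first later time at which $X\ge x_2$.
\item In a \emph{trading spell} the proportions are set to $f(\pi_-(t),Z(t))$ at each time $t$. It ends at the first time at which $X<x_1$.
\end{itemize}
A new spell starts at the time at which the previous one ends, and the decision at that time belongs to the new spell. The account also has a \emph{patience} $r\in\{1,2,\dots,\infty\}$. If a waiting spell has not ended $r$ periods after its start, the account is closed and never trades again. Denote the closing time by $\omega\le\infty$. Note that $X(\omega)<x_2$ if $\omega<\infty$.

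\begin{lemma}\label{lem:acc}
The levels $x_1$ and $x_2$ can be chosen so that all these transactions are possible and, for all $y\ge(1+a)C$, $z$, $r$ and $t\ge1$,
\begin{equation}\label{eq:acc}
\E^z\big[\ln y+\lambda(t\wedge\omega)-\ln X(t\wedge\omega)\big]\le K\varphi(r\wedge t).
\end{equation}
Moreover, $\Pb^z(\omega<\infty)\le K\varphi(r)/r$ for finite $r$.
\end{lemma}

\begin{proof}
Choose $x_1\ge\max(1,x_0,2x_0/\lambda)$ so large that $(1-\bar c)e^{-b-\eta-1}x_1\ge(1+a)C$. By Lemma \ref{lem:cost} the transactions of a trading spell are possible, and $L\ge(1+a)C$ when such a spell ends. So all resets are possible as well.

Let $U(s)=\ln X(s)+w(\pi_-(s),Z(s))$ and $\Delta U(s)=U(s+1)-U(s)$. If the decision at time $s$ belongs to a trading spell, then $|\Delta U(s)|\le K$, and by \eqref{eq:bell} and Lemma \ref{lem:cost}
\begin{equation}\label{eq:drift}
\E^z[\Delta U(s)\mid\F_s]\ge\lambda-x_0/X(s)\ge\lambda/2.
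\end{equation}
Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, there is $\gamma\in(0,1]$ such that at these times
\[
\E^z\big[e^{-\gamma\Delta U(s)}\mid\F_s\big]\le1-\gamma\lambda/4.
\]
Thus, for a trading spell which starts at $s_0$, the process
\[
e^{-\gamma U(s)}+\frac{\gamma\lambda}4\sum_{j=s_0}^{s-1}e^{-\gamma U(j)},
\]
stopped at the end of the spell, is a nonnegative supermartingale with initial value at most $Kx_2^{-\gamma}$. This has two consequences, both conditional on $\F_{s_0}$. First, the spell ends with probability at most $K(x_1/x_2)^\gamma$. We fix $x_2>x_1$ so that this is at most $1/2$. Second, the sum of $1/X(s)\le Ke^{-\gamma U(s)}$ over the spell has expectation at most $K$.

It follows that the $j$-th spell of either kind starts with probability at most $2^{1-j}$. We now split the increment of $\lambda s-U(s)$ over $[0,t\wedge\omega]$ among the spells. By \eqref{eq:drift}, the conditional expected contribution of a trading spell is at most $K$. During a waiting spell $U$ falls by at most $K$ in total, by \eqref{eq:reset}. Such a spell is over once a risky holding has grown from $\eps$ beyond $x_2$. Its length within $[0,t\wedge\omega]$ is therefore at most $\tau_\ell\wedge r\wedge t$, where $\ell=\ln(x_2/\eps)$ and $\tau_\ell$ is counted from the start of the spell. By Theorem \ref{thm:pers} ii), its conditional expected contribution is at most $K\varphi(r\wedge t)$. Summing over the spells proves \eqref{eq:acc}, because $w$ is bounded.

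A given waiting spell closes the account with conditional probability at most
\[
\sup_z\Pb^z(\tau_\ell>r)\le\sup_z\E^z[\tau_\ell\wedge r]/r\le K\varphi(r)/r.
\]
Summing once more gives the last assertion.
\end{proof}

\begin{proposition}\label{prop:up}
Let $n\ge1$, $x\ge(1+2a)nC$ and $T\ge2$. For every $h$ with $L(h)\ge x$ there is a strategy starting from $h$, depending measurably on $h$, such that
\[
\E^z\ln X(t)\ge\ln x+\lambda t-K_a\,\varphi_n(T)\,(1+t/T),\qquad t\ge0,\ z\in E.
\]
For $n=1$ the strategy does not depend on $T$.
\end{proposition}

\begin{proof}
Suppose first that $h$ consists of cash $x$. Give the amount $(1+a)C$ to each of the accounts $1,\dots,n-1$. Give the remainder to account $n$. It is at least $(1+a)C+ax/(1+2a)$. Account $n$ is opened at time $0$, and account $j-1$ is opened when account $j$ is closed. The patiences are
\[
r_1=\infty,\qquad r_j=\lceil A\varphi_{j-1}(T)\rceil\quad(j\ge2),
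\]
where $A\ge1$ will be fixed below. At most one account trades at any time, and $c(h,h')$ depends only on $h'-h$. So the sum of the accounts is a strategy.

Fix $t\ge1$. Consider the accounts $j,\dots,1$ alone, with account $j$ opened at time $0$ with cash $y$. Let $R_j$ be the least nonnegative number such that their total wealth $X$ satisfies
\[
\E^z\ln X(s)\ge\ln y+\lambda s-R_j\qquad\text{for all }0\le s\le t,\ y\ge(1+a)C,\ z\in E.
\]
Let $j\ge2$, and let $X_j$ and $\omega$ be the wealth and the closing time of account $j$. On $\{\omega\ge s\}$ we use $X(s)\ge X_j(s)$. On $\{\omega<s\}$ the strong Markov property gives
\begin{align*}
\E^z[\ln X(s)\mid\F_\omega]&\ge\ln C+\lambda(s-\omega)-R_{j-1}\\
&\ge\ln X_j(\omega)+\lambda(s-\omega)-R_{j-1}-\ln(x_2/C).
\end{align*}
By Lemma \ref{lem:acc} there is therefore a constant $K_0$, independent of $A$, $j$, $t$ and $T$, with
\[
R_1\le K_0\varphi(t),\qquad R_j\le K_0\varphi(r_j)\Big(1+\frac{R_{j-1}}{r_j}\Big)\quad(j\ge2).
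\]
Using \eqref{eq:phi}, choose $A\ge1$ with $4K_0\varphi(2A)\le A$. We claim that
\[
R_j\le A\varphi_j(T)(1+t/T).
\]
For $j=1$ this follows from $\varphi(t)\le\varphi(T)(1+t/T)$. If it holds for $j-1$, then
\[
R_j\le K_0\,\varphi\big(2A\varphi_{j-1}(T)\big)\cdot2(1+t/T)\le4K_0\varphi(2A)\,\varphi_j(T)(1+t/T),
\]
which proves the claim. The assertion for cash $x$ follows with $j=n$, since account $n$ receives at least the fraction $a/(1+2a)$ of $x$.

Now let $L(h)\ge x$. The strategy just constructed trades at time $0$ to a portfolio $h'$ with $|h'|+C+\sum_{i\ge1}c_i^+h'^i=x$. Consequently,
\[
|h'|+C+c(h,h')\le x+\sum_{i\ge1}c_i^-h^i\le|h|.
\]
So $h'$, together with a nonnegative surplus of cash, can be reached from $h$ by one transaction. We leave the surplus untouched and proceed as before.
\end{proof}

Applying the proposition with $a/2$ in place of $a$, averaging over $N$ and using \eqref{eq:Vtilde}, we obtain Theorem \ref{thm:main} ii).

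\section{Limits of optimal portfolios}\label{sec:limit}

Fix an initial portfolio $h$ and a state $z$. A family $(\Pi_T)$ of strategies starting from $h$ is called \emph{nearly optimal} if
\[
\sup_T\big(V_T(h,z)-J_T(\Pi_T)\big)<\infty.
\]
Such families always exist, and any family of optimal strategies is one. The processes generated by $\Pi_T$ are denoted by $H_T$, $X_T$ and $L_T$.

\begin{theorem}\label{thm:limit}
Assume {\rm(B1)--(B4)} and let $(\Pi_T)$ be nearly optimal.
\begin{itemize}
\item[i)] If $p>2$ and $L(h)>C$, there is a constant $K'$, depending on $h$ and on the family, such that
\[
\E^z\ln X_T(t)\ge\lambda t-K'\qquad\text{for all $T$ and all }t\le T.
\]
\item[ii)] If $p\le2$, then for all fixed times $0\le s<t$ and every $a>0$,
\begin{gather}
\lim_{T\to\infty}\Pb^z\big\{L_T(t)\le L_T(s)-2C-a\big\}=0,\label{eq:draw}\\
\lim_{T\to\infty}\Pb^z\Big\{\sum_{i=1}^d(1-c_i^-)H^i_T(s)\ge\frac{2C+a}\delta\Big\}=0,\label{eq:risky}\\
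\limsup_{T\to\infty}\E^z\ln X_T(t)\le\ln\big(|h|+Kt\big).\label{eq:linear}
\end{gather}
\end{itemize}
\end{theorem}

For Shannon's demon without proportional costs, \eqref{eq:risky} limits the holding of stock to $4C$ as $T\to\infty$, whatever the wealth. Without the fee the investor would hold half of the wealth in stock. The order of limits matters here, as wealth is fixed while $T$ grows. By Corollary \ref{cor:main} iii), the loss stays bounded as long as $\nu(T)$ is at most a fixed fraction of $x/C$. For a wealthy investor the theorem is thus a statement about the structure of the optimization problem, and not about horizons of practical length.

The growth rate of a strategy is $\liminf_{t\to\infty}t^{-1}\E^z\ln X(t)$. Theorem \ref{thm:limit} has the following consequence for the vanishing discount method.

\begin{corollary}\label{cor:limit}
Let $L(h)>C$. The optimal growth rate equals $\lambda>0$ and is attained. Suppose that a strategy $\Pi$ is a limit of a nearly optimal family, in the sense that $H_{T_j}(t)\to H(t)$ in probability for every $t$, along some sequence $T_j\to\infty$.
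\begin{itemize}
\item[i)] If $p>2$, then $\Pi$ is growth-optimal.
\item[ii)] If $p\le2$, then $X(t)\le|h|+Kt$ almost surely, so $\Pi$ is not growth-optimal. The same holds for any Markovian strategy whose decision in each state $(h',z')$ is a limit point, as $T\to\infty$, of the first decisions of a nearly optimal family starting from $(h',z')$.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
i) Put $\Delta_T(r)=\ln|h|+\lambda r-\E^z\ln X_T(r)$. By \eqref{eq:stop} we have $\Delta_T(r)+K\ge0$ for all $r$, and $\Delta_T(r)+K\ge\Delta_T(t)$ for $r\ge t$. Since $\Pb(N\ge t)\ge1/4$ for $t\le T$,
\[
\tfrac14\Delta_T(t)\le\sum_r\Pb(N=r)\big(\Delta_T(r)+K\big)=\ln|h|+\lambda T-J_T(\Pi_T)+K.
\]
The right-hand side is bounded in $T$, by near optimality and by Proposition \ref{prop:up} with $n=1$ and $x=L(h)$.

ii) Fix $s<t$, $a>0$ and $\eps>0$. In the proof of \eqref{eq:draw} constants may depend on $h$, $s$, $t$, $a$ and $\eps$, but not on $T$. Let $F$ be the event in \eqref{eq:draw}, and let
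\[
G=\{\Pb^z(F\mid\F_s)\ge\eps\}.
\]
As $\Pb^z(F)\le\eps+\Pb^z(G)$, it suffices to show that $\Pb^z(G)\to0$.

Let $n$ be the largest integer with $nC+a\le L_T(s)$. It is $\F_s$-measurable, and on $F$ we have
\[
0<L_T(t)<(n+1)C+a-2C-a=(n-1)C.
\]
Hence $2\le n\le\bar n=|h|e^{bs}/C$ almost surely on $G$. Let $T\ge2t$. For $r\ge T$ we then have $\varphi_{n-1}(r-t)\ge\varphi_{n-1}(T)/2$. Condition on $\F_t$, and apply Proposition \ref{prop:low} with index $n-1$ on $F$ and inequality \eqref{eq:stop} off $F$. Since wealth is bounded above up to time $t$, we obtain on $G$, for all $r\ge s$,
\begin{equation}\label{eq:bad}
\E^z[\ln X_T(r)\mid\F_s]\le\lambda r+K-K^{-1}\varphi_{n-1}(T)1_{r\ge T}.
\end{equation}

Define a strategy $\Pi'$ which agrees with $\Pi_T$ before time $s$, and at all times off $G$. On $G$ it switches at time $s$ to the strategy of Proposition \ref{prop:up} with index $n$ and $x=nC+a$. Only finitely many values of $n$ occur, so its wealth $X'$ satisfies on $G$, for all $r\ge s$,
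\begin{equation}\label{eq:good}
\E^z[\ln X'(r)\mid\F_s]\ge\lambda r-K\varphi_n(T)(1+r/T).
\end{equation}
Subtracting \eqref{eq:bad} from \eqref{eq:good} and averaging over $N$ gives
\[
V_T(h,z)-J_T(\Pi_T)\ge J_T(\Pi')-J_T(\Pi_T)\ge\Pb^z(G)\min_{2\le n\le\bar n}\big(K^{-1}\varphi_{n-1}(T)-K\varphi_n(T)\big).
\]
For $p\le2$ we have $\varphi_{n-1}(T)\to\infty$ and $\varphi_n(T)=o(\varphi_{n-1}(T))$. The minimum therefore tends to infinity, while the left-hand side is bounded. This proves \eqref{eq:draw}.

On the event in \eqref{eq:risky}, assumption (B3) shows that with conditional probability at least $\delta$
\[
L_T(s+1)\le L(H_T(s))-2C-a\le L_T(s)-2C-a.
\]
Thus \eqref{eq:risky} follows from \eqref{eq:draw} with $t=s+1$.

Finally, every strategy satisfies
\begin{equation}\label{eq:step}
X(s+1)\le X(s)+(e^b-1)\sum_{i=1}^dH^i(s).
\end{equation}
By \eqref{eq:risky} with $a=C$, the bound $X_T(t)\le|h|+Kt$ holds with probability tending to one, where $K=3C(e^b-1)/(\delta(1-\bar c))$. Since always $X_T(t)\le|h|e^{bt}$, we obtain \eqref{eq:linear}.
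\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
By \eqref{eq:stop} no growth rate exceeds $\lambda$. The strategy of Proposition \ref{prop:up} with $n=1$ does not depend on $T$. Taking $T=t$ in its estimate gives $\E^z\ln X(t)\ge\lambda t-o(t)$, so it attains $\lambda$.

For i), note that $\ln X_{T_j}(t)\le\ln|h|+bt$. Fatou's lemma and Theorem \ref{thm:limit} i) then give $\E^z\ln X(t)\ge\lambda t-K'$. For ii), it follows from \eqref{eq:risky} that $\sum_{i\ge1}(1-c_i^-)H^i(s)\le2C/\delta$ almost surely for all $s$. For the Markovian strategy the same bound follows from \eqref{eq:risky} with $s=0$, applied in each state, because first decisions are deterministic. In both cases \eqref{eq:step} completes the proof.
\end{proof}

\section{Extensions}\label{sec:ext}

\paragraph{Minimum commission.} The second cost structure of \cite{PS} charges $\max(C,c(h,h'))$ for a transaction. Theorem \ref{thm:main} and Corollary \ref{cor:main} hold for it unchanged. The charge is at most $C+c(h,h')$, so the strategies of Proposition \ref{prop:up} can be followed, with the savings kept in cash. It is at least $c(h,h')$, so \eqref{eq:stop} remains true. It is also at least $C$, so every transaction satisfies $|h'|\le|h|-C$, and the proof of Proposition \ref{prop:low} applies with $|h|$ in place of $L(h)$.

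\paragraph{Small initial wealth.} The bound of \cite{PS} is linear in $|\ln x|$ as $x\to0$. When the best growth rate is zero and the lifetime cost is finite, the correct order is quadratic.

\begin{proposition}
Let $2<p<\infty$ and let $\pi\in\Sx$ have $\pi^i>0$ for $i=1,\dots,d$. Then $\sup_TD_T(x\pi,z)$ lies between two positive multiples of $(\ln x)^2$ for all sufficiently small $x$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:pers} i), $K^{-1}\ell^2\le\E^z\tau_\ell\le K\ell^2$ for $\ell\ge1$.

Take $\ell=\ln(C/x)$. Before $\tau_\ell$ the wealth is at most $C$ and no transaction is possible, so $X(\tau_\ell\wedge t)\le Ce^b$. By \eqref{eq:stop} and \eqref{eq:Vtilde},
\[
D_T(x\pi,z)\ge\tfrac14\lambda\,\E^z[\tau_\ell\wedge T]-\ell-K.
\]
Letting $T\to\infty$ gives the lower bound.

For the upper bound define $\ell$ by $e^\ell(1-\bar c)\,x\min_{i\ge1}\pi^i=3C$, and do not trade before $\tau_\ell$. Until then log-wealth falls by at most $b$ per period. At time $\tau_\ell$ we have $L\ge3C$, and we switch to the strategy of Proposition \ref{prop:up} with $n=a=1$ and $3C$ in place of $x$. For $x\le3C$ this gives $D_T(x\pi,z)\le(\lambda+b)\E^z\tau_\ell+K$.
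\end{proof}

\paragraph{Declining markets.} Suppose that (B1)--(B3) hold and that $\mu_i<0$ for all $i\ge1$. Lemma \ref{lem:bell} remains valid, except that $\lambda$ may be zero. Holding cash shows that $D_T(x,z)\le\lambda T+K$. By Azuma's inequality, $\Pb^z(\tau_\ell=\infty)\ge1/2$ for all $z$ when $\ell$ is large. As in the proof of Theorem \ref{thm:pers}, (B3) then gives $q=\inf_z\Pb^z(\tau_0=\infty)>0$. The recursion in the proof of Proposition \ref{prop:low} becomes $\alpha_n\ge q\alpha_{n-1}$. Hence $D_T(x,z)\ge q^n\lambda T-K$ for $x\le(n+1)C$. So the loss is linear in $T$ if $\lambda>0$, and bounded if $\lambda=0$. Under (B1)--(B3), the only case in which we have not determined the order of $D_T(x,z)$ for $x>C$ is that of $\max_i\mu_i=0$ with singular $\Sigma$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
We first note that
\begin{equation}\label{eq:lip}
|u(y)-u(y')|\le KR^{p-1}\|y-y'\|\qquad\text{for }\|y\|,\|y'\|\le5R,\ R>0.
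\end{equation}
Indeed, after a linear change of variables $u$ is harmonic in a convex cone, and each boundary point lies on a supporting hyperplane. The maximum principle in a half-ball gives $u(y)\le K\operatorname{dist}(y,\partial Q)$ on bounded sets. The interior gradient estimate then bounds $\nabla u$ on bounded subsets of $Q$, and \eqref{eq:lip} follows by homogeneity.

For $y\in Q$ put $W(t)=y-M^I(t)$. Let $\theta$ be the exit time of $W$ from $Q$, and let $\sigma_R=\inf\{t\ge0:\|W(t)\|\ge R\}$. The pair $(W,Z)$ is a Markov chain. All estimates below are uniform in $z$, which we omit from the notation.

\emph{Step 1: one doubling of the radius.} Let $R\ge2b_1$, $\|y\|<2R$ and $\rho=\theta\wedge\sigma_{2R}$. Up to and including time $\rho$, the process $W$ stays in the box $[-b_1,3R]^I$. Since $W^i$ is a martingale,
\[
\E\big[W^i(\rho\wedge t)^2\big]\le3R\,\E|W^i(\rho\wedge t)|\le3R(y^i+2b_1).
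\]
By \eqref{eq:quad}, $W^i(t)^2+\Lambda_{ii}(Z(t))-t\Sigma_{ii}$ is a martingale, and $\Sigma_{ii}>0$. Hence
\[
\E\rho\le KR\big(1+\min_iy^i\big)\le KR^2.
\]
Markov's inequality, iterated by means of the Markov property, gives
\begin{equation}\label{eq:tail}
\Pb(\rho>s)\le2\exp\big(-s/(KR^2)\big),\qquad s\ge0.
\end{equation}
Suppose that $\|y\|\le R+b_1$. Then $\|W(\rho)-y\|\ge R/2$ on $\{\sigma_{2R}<\theta\}$, while $\E\|W(\rho)-y\|^2\le K\E\rho$. Therefore
\begin{equation}\label{eq:edge}
\Pb(\sigma_{2R}<\theta)\le K\big(1+\min_iy^i\big)/R.
\end{equation}

\emph{Step 2: $u(W)$ is nearly a martingale.} Let $R^{3/4}\ge2b_1$ and $\Phi(v)=u(v+R^{3/4}\one)$. For $v$ in the box, the point $v+R^{3/4}\one$ lies in $Q$ at distance at least $R^{3/4}/2$ from $\partial Q$. By \eqref{eq:lip} and the interior estimates for derivatives of harmonic functions, we have on the box
\[
|\Phi-u|\le KR^{p-1/4},\qquad|\nabla^2\Phi|\le KR^{p-3/2},\qquad|\nabla^3\Phi|\le KR^{p-9/4}.
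\]
We remove the dependence of the covariance on the factor by the usual corrector, setting
\[
\hat\Phi(v,z)=\Phi(v)+\tfrac12\operatorname{tr}\big(\Lambda(z)\nabla^2\Phi(v)\big).
\]
Let $t<\rho$ and $(W(t),Z(t))=(v,z)$. By Taylor's formula the conditional mean of the next increment of $\hat\Phi(W,Z)$ is
\[
\tfrac12\operatorname{tr}\big((\Gamma+P\Lambda-\Lambda)(z)\,\nabla^2\Phi(v)\big)+O(R^{p-9/4}).
\]
The first term vanishes by \eqref{eq:harm}, since $\Gamma+P\Lambda-\Lambda=\Sigma$. We sum up to time $\rho$ and use $\E\rho\le KR^2$ and $u(W(\theta))=0$. This gives
\begin{equation}\label{eq:near}
\big|\E[u(W(\sigma_{2R}));\,\sigma_{2R}<\theta]-u(y)\big|\le KR^{p-1/4}.
\end{equation}

\emph{Step 3: iteration.} Let $y=\ell\one$, so that $\theta=\theta_\ell$. Put
\[
R_j=2^j\ell,\qquad A_j=\{\sigma_{R_j}<\theta\},\qquad q_j=2^{jp}\,\Pb(A_j),\qquad m_j=\ell^{-p}\,\E[u(W(\sigma_{R_j}));A_j].
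\]
Then $q_0=m_0=1$. On $A_j$ the point $W(\sigma_{R_j})$ lies in $Q$ and has norm at most $R_j+b_1$. For large $\ell$, inequality \eqref{eq:near} and the strong Markov property give
\begin{equation}\label{eq:m}
|m_{j+1}-m_j|\le KR_j^{-1/4}q_j.
\end{equation}
Choose $\eps>0$ so small that, for all large $R$, the right-hand side of \eqref{eq:edge} is at most $2^{-p-1}$ whenever $\min_iy^i\le\eps R$. On $[\eps R,2R]^I$ we have $u\ge R^p/K_1$ for some constant $K_1$. Split $A_j$ according to whether $\min_iW^i(\sigma_{R_j})\le\eps R_j$. For large $\ell$ we get
\begin{equation}\label{eq:q}
q_{j+1}\le\tfrac12q_j+2^pK_1m_j.
\end{equation}
Put $K_2=\max(1,2^{p+2}K_1)$. If $q_0,\dots,q_j\le K_2$, then \eqref{eq:m} gives $|m_i-1|\le KK_2\ell^{-1/4}$ for $i\le j+1$. This is at most $1/2$ for $\ell\ge\ell_0$, with $\ell_0$ independent of $j$. Then \eqref{eq:q} gives $q_{j+1}\le K_2$. By induction,
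\begin{equation}\label{eq:qm}
q_j\le K_2,\qquad m_j\ge1/2\qquad\text{for all }j\ge0\text{ and }\ell\ge\ell_0.
\end{equation}

\emph{Step 4: the upper bound.} We may assume that $t\ge\ell^2$. Choose $J$ with $R_J^2\le t<4R_J^2$. Suppose that $\theta>t$ and that $A_J$ fails. Then the lengths $\theta\wedge\sigma_{R_{j+1}}-\theta\wedge\sigma_{R_j}$, $0\le j<J$, add up to $\theta>t$. So for some $j<J$ the event $A_j$ occurs and the $j$-th length exceeds $2^{j-J}t\ge2^{J-j}R_j^2$. By \eqref{eq:tail} and \eqref{eq:qm},
\[
\Pb(\theta>t)\le K2^{-Jp}+K\sum_{j<J}2^{-jp}\exp(-2^{J-j}/K)\le K2^{-Jp}\le K\ell^pt^{-p/2}.
\]

\emph{Step 5: the lower bound.} For $\eps'>0$ let $B_j=A_j\cap\{\min_iW^i(\sigma_{R_j})>\eps'R_j\}$. By \eqref{eq:lip} and \eqref{eq:qm},
\[
\tfrac12\le m_j\le K\eps'q_j+K2^{jp}\,\Pb(B_j).
\]
Fixing $\eps'$ small we get $\Pb(B_j)\ge2^{-jp}/K$. By Doob's inequality there is $K_3$ such that
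\[
\sup_z\Pb^z\Big\{\max_{s\le t}\|M^I(s)\|\ge\eps'R\Big\}\le\tfrac12\qquad\text{whenever }R^2\ge K_3t.
\]
Let $j\ge0$ be the least index with $R_j^2\ge K_3t$. Then
\[
\Pb(\theta>t)\ge\tfrac12\Pb(B_j)\ge K^{-1}\min\{1,\ell^pt^{-p/2}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Put $\Psi(s)=s+c(\pi,s\pi')$ for $s\ge0$. By \eqref{eq:sf}, the passage from $x\pi$ to $xs\pi'$, with $s>0$, is a transaction exactly when $\Psi(s)=1-C/x$. The function $\Psi$ is piecewise linear with slopes in $[1-\bar c,1+\bar c]$, and $\Psi(0)\le\bar c<1\le\Psi(1)$. The solution $\tilde s$ of $\Psi(s)=1$ therefore lies in $[e^{-\eta},1]$, where $e^{-\eta}=(1-\bar c)/(1+\bar c)$. It depends continuously on $(\pi,\pi')$ and equals $1$ if $\pi=\pi'$. Set $g=\ln\tilde s$ and $x_0=2Ce^\eta/(1-\bar c)$.

Any solution of $\Psi(s)=1-C/x$ is at most $\tilde s$. For $x\ge x_0$ we have $1-C/x>\bar c$, so a positive solution exists, and
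\[
s\ge\tilde s-\frac C{(1-\bar c)x}\ge\tilde s\Big(1-\frac{x_0}{2x}\Big)\ge\tilde s\,e^{-x_0/x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bell}]
Consider bounded Borel functions $v$ on $\Sx\times E$ which are continuous in $\pi$. For $0<\beta\le1$ put
\[
\Top_\beta v(\pi,z)=\max_{\pi'\in\Sx}\Big\{g(\pi,\pi')+\E^z\big[\ln\big(\pi'\cdot\zeta(1)\big)+\beta v\big(\pi'\diamond\zeta(1),Z(1)\big)\big]\Big\}.
\]
The expression in braces is continuous in $\pi'$ and Borel in $(\pi,z)$. By the measurable maximum theorem, the maximum is Borel and is attained by a Borel selector. As a function of $\pi$, $\Top_\beta v$ inherits the modulus of continuity of $g$ and has oscillation at most $\eta$.

For $\beta<1$ the operator $\Top_\beta$ is a contraction. Let $v_\beta$ be its fixed point, and let $G(z)=\max_\pi v_\beta(\pi,z)$. Since $G-\eta\le v_\beta\le G$, we have $|G-\beta PG|\le b+\eta$, and hence $|G-\beta^{n_0}P^{n_0}G|\le n_0(b+\eta)$. By (B1),
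\[
\osc G\le2n_0(b+\eta)+\kappa\osc G.
\]
So the functions $w_\beta=v_\beta-\sup v_\beta$ are uniformly bounded and equicontinuous in $\pi$. They satisfy $w_\beta+\lambda_\beta=\Top_\beta w_\beta$, where $\lambda_\beta=(1-\beta)\sup v_\beta$ and $|\lambda_\beta|\le b+\eta$.

Take $\beta_j\uparrow1$ such that $\lambda_{\beta_j}$ converges to some $\lambda$. Put $w=\limsup_jw_{\beta_j}$ and $\underline w=\liminf_jw_{\beta_j}$. Both functions are bounded, Borel and continuous in $\pi$. Given $(\pi,z)$, pass to a subsequence along which $w_{\beta_j}(\pi,z)\to w(\pi,z)$ and the maximizers converge. Equicontinuity and Fatou's lemma yield $w+\lambda\le\Top_1w$. This is \eqref{eq:bell}, with $f$ a selector for $\Top_1w$.

Fatou's lemma, applied for each fixed $\pi'$, also yields $\underline w+\lambda\ge\Top_1\underline w$. By Lemma \ref{lem:cost}, for every strategy the increments of
\[
\ln X(t)+\underline w(\pi_-(t),Z(t))-\lambda t
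\]
are therefore bounded above and have nonpositive conditional means. This proves \eqref{eq:stop}. Applied to the strategy which holds cash, \eqref{eq:stop} gives $\lambda\ge0$. So far we have used only (B1) and (B2).

It remains to show that $\lambda>0$ under (B4). Start with one unit of money in cash and one in asset $i$, and never trade. Then \eqref{eq:stop} gives $\E^z[Y^i(t)^+]\le\lambda t+K$, so it is enough to find $i$ for which the left-hand side is unbounded. Any $i$ with $\mu_i>0$ will do. If there is none, take $i\in I$. By \eqref{eq:quad} we have $\E^z[M^i(t)^2]=\Sigma_{ii}t+O(1)$, and by Azuma's inequality $\E^z[M^i(t)^4]\le Kt^2$. H\"older's inequality then gives $\E^z[M^i(t)^+]=\frac12\E^z|M^i(t)|\ge\sqrt t/K$ for large $t$. In view of \eqref{eq:b1} the proof is complete.
\end{proof}

\end{document}
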